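# Fractional Laws for the Capacity of Very Noisy Trellis Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacity without feedback of very noisy finite-state channels whose state is determined by the inputs and whose state graph is primitive. This class includes finite intersymbol interference and run-length constraints. To first order, the capacity equals the dual bound given by an i.i.d. test distribution. For finite output alphabets and bounded likelihood ratios, we give a single-letter expression for the remaining gap. It is exact up to constant factors and an additive term quadratic in the signal strength.

For erasure, binary symmetric and Gaussian noise with signal strength $\delta\to0$, we deduce that the capacity is either $c\delta+O(\delta^2)$ or $c\delta-\Theta(\delta^\alpha)$ with a rational $\alpha\in[3/2,2)$. A Bellman equation decides whether $\alpha=3/2$. No exponent lies strictly between $3/2$ and $5/3$, and infinitely many exponents occur under erasures. For the $(1,\infty)$ run-length constraint we obtain $\alpha=5/3$ with the exact coefficient.

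The converse uses $Q$-graphs that count output symbols. In the erasure and binary cases with $\alpha<2$, they close a constant fraction of the gap with $e^{O(\log^2(1/\delta))}$ nodes, and with polynomially many if $\alpha=3/2$. Markov test distributions need $e^{\Omega(\delta^{\alpha-2})}$ nodes to do so.

**Index Terms.** Channel capacity, dual capacity bound, finite-state channels, high-noise regime, $Q$-graphs.

## I. Introduction

The capacity of a finite-state channel (FSC) is known in general only as a multi-letter limit [2]. A standard way to bound it from above is to choose a test distribution on the outputs [3], usually a Markov one [4], [5]. Huleihel, Sabag, Permuter, Kashyap and Shamai [1] instead used test distributions on the $Q$-graphs of [6] and evaluated the bounds by dynamic programming (DP). Their work leaves two questions open. How far below such a bound does the capacity lie? And how much can $Q$-graphs gain over Markov graphs? The evidence in [1] on the second question is a graph with 3 nodes that beats a Markov graph with 16.

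We answer both questions at high noise for *trellis channels*, in which the next state is a function of the current state and the input. This is the special case of [1, Sec. IV-B], with input constraints allowed. For instance, consider the binary erasure channel (BEC) with erasure probability $1-\delta$ and no two consecutive ones at the input. We show that its capacity in nats is

$$\mathsf C=\delta\log2-\frac32\Big(\frac{2\log2-1}{4}\Big)^{2/3}\delta^{5/3}+o(\delta^{5/3}).$$

Neither the feedback capacity nor a Markov test distribution of fixed order detects the second term.

The fractional power comes from a conflict between two costs. An input that maximizes the information in one output symbol may stay forever in one part of the state graph, or in one phase of a cycle. The receiver then learns that part or phase, and later outputs are partly redundant. Moving around the graph removes the redundancy but lowers the information per symbol. Our main result measures this tradeoff by a single-letter quantity built from cuts of the state graph. The conflict can recur on several nested time scales, which produces infinitely many exponents.

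Expansions of constrained capacity beyond the leading term have mostly been obtained at low noise [8]–[10]. At high noise, Soriaga, Pfister and Siegel [11] found the leading term for binary-input Gaussian intersymbol interference (ISI) channels as a maximum over cycles. Pfister [12] expanded the information rates of Markov inputs and found the leading term for a run-length constrained binary symmetric channel (BSC). These two works are the closest to ours. A fractional law also arises, in the different limit of many states, for the trapdoor channel with a large store [13]. Other refinements of the bounds in [1] use delayed feedback [7].

Section II defines the model, and Section III states the main results. Section IV constructs the bounds, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Model Definition

### A. Notation

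Logarithms are natural. We write $A\lesssim B$ if $A\le c'B$ for a positive constant $c'$, and $A\asymp B$ if also $B\lesssim A$. Constants depend only on the state graph, the size of the output alphabet and the number $K$ in (4). For a family of channels indexed by $\delta$, they may depend on the family but not on $\delta$.

### B. Trellis channels

A trellis channel is a finite directed graph with states $\mathcal S$ and edges $\mathcal E$, together with an output law $W_e$ on $\mathcal Y$ for each edge. An edge is an admissible state–input pair. The encoder chooses a path, and the outputs are independent given the path.

Throughout, the graph is *primitive*: for some $\ell$, any two states are joined by a path of length exactly $\ell$. The capacity is

$$\mathsf C=\lim_{n\to\infty}\frac1n\max I(E^n;Y^n),\tag{1}$$

where the maximum is over laws on paths. By primitivity, fixing the initial state does not change (1). It is the operational capacity when the encoder knows the initial state, and also for indecomposable channels [2, Sec. 4.6].

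A *flow* is a pmf $\mu$ of a random edge $E$ whose initial state $S$ and final state $S^+$ have the same law. Every flow is a mixture of uniform laws on simple cycles. A flow is *positive* if it charges every edge. We fix one positive flow $\mu_0$ for each graph. We write $\mu W$ for the output law and $I(\mu)=I(E;Y)$.

### C. Dual bounds

Let $\mathcal Y$ be finite. A $Q$-graph $\mathcal G$ is a strongly connected directed graph on a finite node set $\mathcal Q$, with a root and with one outgoing edge per output symbol at each node. Assigning a pmf $R(\cdot|q)$ to each node defines a law $R_{Y^n}$ on output sequences. The dual capacity bound [1], [3] gives

$$\mathsf C\le\mathsf U(\mathcal G)\triangleq\inf_{R\succ0}\ \limsup_{n\to\infty}\frac1n\max_{e^n}D(P_{Y^n|e^n}\|R_{Y^n}).\tag{2}$$

Let $\mathsf U=\max_\mu I(\mu)$, let $\mu^*$ be a maximizing flow, and put $R_0=\mu^*W$. The derivative of $I$ at $\mu^*$ toward any flow $\mu$ is nonpositive, so

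$$d(\mu)\triangleq\sum_e\mu(e)D(W_e\|R_0)=I(\mu)+D(\mu W\|R_0)\le\mathsf U.\tag{3}$$

In particular, $R_0\succ0$ once unused outputs are deleted, and the test distribution $R_0^n$ gives $\mathsf C\le\mathsf U$.

The *signal* of an edge is the vector $\xi_e=W_e/R_0-1$ in $L^2(R_0)$. Its mean under a flow is $m(\mu)=\sum_e\mu(e)\xi_e$. We assume that

$$W_e\le KR_0\quad\text{and}\quad\|\xi_e\|^2\le\gamma\quad\text{for all }e,\qquad 0<\gamma\le1.\tag{4}$$

Then $d(\mu)\le\gamma$ and $\mathsf U\le\gamma$. Since $x\log x-x+1\ge(x-1)^2/(2K)$ on $[0,K]$, we also have

$$\|m(\mu)\|^2\le2K\,D(\mu W\|R_0).\tag{5}$$

## III. Main Results

### A. A single-letter formula for the gap

Let $p$ be the least common multiple of the lengths of the simple cycles. The *lifted graph* has vertices $\mathcal S\times\mathbb Z_p$ and an edge $(s,j)\to(s^+,j+1)$ for each edge $s\to s^+$ and each $j$. By primitivity, it is strongly connected.

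**Definition 1.** A *cut* is a nonempty proper subset $Z$ of $\mathcal S\times\mathbb Z_p$, with sections $Z_j\subseteq\mathcal S$. Under a flow $\mu$, its weight, exit rate and bias are

$$w(Z)=\frac1p\sum_j\Pr[S\in Z_j],\qquad\varphi(Z)=\frac1p\sum_j\Pr[S\in Z_j,\ S^+\notin Z_{j+1}],$$

$$b(Z)=\mathbb E\big[(\xi_E-m(\mu))\mathbf 1\{S\in Z_0\}\big].$$

The rate of entering a cut equals its exit rate, and this rate is nonzero for positive flows. Moreover, $\varphi\le w$ and $\|b\|\lesssim\sqrt\gamma\,w$. Define

$$\Psi(\mu)=\max_Z\frac{\|b(Z)\|^4}{w(Z)\varphi(Z)},\qquad\Delta=\inf_{\mu\text{ positive}}\big\{\mathsf U-I(\mu)+\Psi(\mu)\big\}.\tag{6}$$

The ratio in (6) is the mean sojourn time $w/\varphi$ multiplied by the square of $\|b\|^2/w$. The latter measures how much one output reveals about being in $Z$.

**Theorem 1.** *For every primitive trellis channel with a finite output alphabet that satisfies (4),*

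$$\mathsf U-\mathsf C+\gamma^2\ \asymp\ \Delta+\gamma^2.$$

*Furthermore, $\Delta\lesssim\gamma^{3/2}$.*

The theorem is not asymptotic, and its constants are uniform over all output laws satisfying (4). It determines the gap up to a constant factor whenever the gap is much larger than $\gamma^2$.

### B. $Q$-graphs versus Markov graphs

**Theorem 2.** *Under the assumptions of Theorem 1, let $\Gamma=\mathsf U-\mathsf C$.*

1. *The Markov $Q$-graph of order $k$ satisfies $\mathsf U(\mathcal G)\ge\mathsf U-2k\gamma^2$.*
2. *There is a constant $M$ such that, if $\Gamma\ge M\gamma^2$, one of the counting $Q$-graphs of Section IV-B satisfies*

$$\mathsf U-\mathsf U(\mathcal G)\gtrsim\Gamma,\qquad\log|\mathcal Q|\lesssim\log\frac2\gamma\cdot\log\Big(2+\frac{\gamma^3}{\Gamma^2}\Big).$$

Suppose that $\Gamma\asymp\gamma^\alpha$ with $\alpha<2$. To close a constant fraction of the gap, a Markov graph needs order $k\gtrsim\gamma^{\alpha-2}$, and hence $e^{\Omega(\gamma^{\alpha-2})}$ nodes. A counting graph needs $e^{O(\log^2(1/\gamma))}$ nodes, and only $\gamma^{-O(1)}$ if $\alpha=3/2$.

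### C. The exponents

Fix a primitive graph, and consider three families as $\delta\to0$.

- **(E)** The output of a fixed finite-output trellis channel $V$ is erased with probability $1-\delta$.
- **(B)** The output lies in $\{\pm1\}$ and has mean $\sqrt\delta\,a_e$, for fixed real numbers $a_e$.
- **(G)** The output is $\sqrt\delta\,a_e$ plus standard Gaussian noise.

Each family has a slope $c$, normalized signals $u_e$ and rewards $\rho_e$. We assume $c>0$.

For (E), let $c=\max_\mu I_V(\mu)$, with optimal output law $R_V$. Put $u_e=V_e/R_V-1\in L^2(R_V)$ and $\rho_e=D(V_e\|R_V)$.

For (B) and (G), let $c=\frac12\max_\mu\operatorname{Var}_\mu(a_E)$, and let $\bar a$ be the mean under a maximizing flow. Put $u_e=a_e-\bar a$ and $\rho_e=u_e^2/2$.

In all three cases, the optimality condition used in (3) gives $c=\max_\mu\sum_e\mu(e)\rho_e$. Hence the Bellman equation of the one-node DP,

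$$c+h(s)=\max_{e:\,s\to s^+}\big(\rho_e+h(s^+)\big),\tag{7}$$

has a solution [14]. The *slack* of an edge is $\sigma_e=c+h(s)-\rho_e-h(s^+)\ge0$.

**Definition 2.** A *critical component* is a strongly connected component of the graph of zero-slack edges that contains a cycle. Its states split into cyclic classes according to its period. It is *balanced* if it supports a flow with $\mathbb E[u_E\mathbf 1\{S\in A\}]=0$ for each of its cyclic classes $A$.

**Theorem 3.** *For each family of type (E), (B) or (G), there is a rational $\alpha\in[3/2,2]$ such that*

$$\mathsf C=c\delta-\Theta(\delta^\alpha)\ \text{ if }\alpha<2,\qquad\mathsf C=c\delta+O(\delta^2)\ \text{ if }\alpha=2.$$

*If no critical component is balanced, then $\alpha=3/2$. Otherwise $\alpha\ge5/3$. If the maximum defining $c$ is attained by a positive flow, then $\alpha=2$.*

The proof is given in Appendix C.

**Remark 1.** In family (E), feedback removes the fractional term. Write an optimal flow as a mixture of cycles, and use a cycle with a starting point as an input letter. The encoder follows it until an output is not erased, then takes $\ell$ steps to reach the next letter. This is a memoryless channel that carries $c$ nats in $1/\delta+\ell$ uses on average. The feedback capacity is thus at least $c\delta-O(\delta^2)$, which exceeds $\mathsf C$ for small $\delta$ whenever $\alpha<2$.

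## IV. Matching Bounds via Cuts

The two propositions below hold for any reference law $R_0$, with $\xi_e$, $m$, $d$ and $\Psi$ defined relative to it. We need this freedom for Gaussian noise.

### A. The lower bound

**Proposition 1.** *Let the output alphabet be arbitrary, and let $\|\xi_e\|^2\le\gamma\le1$ for all $e$. For every positive flow $\mu$,*

$$d(\mu)-\mathsf C\lesssim\|m(\mu)\|^2+\Psi(\mu)+\gamma^2,$$

*with a constant that depends only on the graph.*

The input is a Markov chain on the graph, restarted about every $1/\gamma$ steps. The proof is given in Appendix A.

### B. Counting $Q$-graphs

Fix powers of two with $1\le T_0\le T\le1/\gamma$, and divide time into frames of length $n=pT$. For $2^j\le T$, split each frame into consecutive intervals of length $p2^j$. A *$j$-cell* consists of the $2^j$ times in one such interval that share a residue modulo $p$.

A node of the counting graph stores the position in the frame. For each residue and each $j$ with $T_0\le2^j\le T$, it also stores the histogram of the outputs seen so far in the current $j$-cell. A histogram is emptied when its cell is complete, so the graph returns to its root after each frame. Keeping only reachable nodes, we obtain a $Q$-graph with

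$$|\mathcal Q|\le pT\,(T+1)^{p|\mathcal Y|(1+\log_2(T/T_0))}.\tag{8}$$

Because of its clock, this graph need not be jointly indecomposable with the channel in the sense of [1]. We use only (2), which does not require that property.

Call a law $P$ on paths of length $n$ *closed* if its first and last states have the same law. Its time-averaged edge law $\mu_P$ is then a flow. Define

$$g(P)=\sup_{R\succ0}\frac1n\,\mathbb E\log\frac{R_{Y^n}(Y^n)}{R_0^n(Y^n)}\ \ge0,$$

where $R$ ranges over test distributions on the counting graph.

The divergence in (2) is a sum over frames, and every limit of the empirical laws of the frames along long paths is closed. The mean divergence per frame is convex in $R$ and linear in $P$, and the closed laws form a compact convex set. Sion's minimax theorem [15] therefore gives

$$\mathsf U(\mathcal G)\le\max_{P\text{ closed}}\big\{d(\mu_P)-g(P)\big\}.\tag{9}$$

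**Proposition 2.** *Let $\mathcal Y$ be finite, and let $R_0\succ0$ satisfy (4). For a closed law $P$, put $\mu=\mu_P$ and $\mu'=(1-1/T)\mu+\mu_0/T$. Then*

$$D(\mu W\|R_0)+\Psi(\mu')\lesssim g(P)+T_0\gamma^2.$$

Thus a biased cut that is rarely crossed makes the output predictable, whatever the memory of the input. The proof is given in Appendix B.

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (3) and (5), $d(\mu)\ge I(\mu)$ and $\|m(\mu)\|^2\lesssim\mathsf U-I(\mu)$. Proposition 1 then gives $\mathsf U-\mathsf C\lesssim\Delta+\gamma^2$.

Conversely, let $P$ attain the maximum in (9). By concavity, $I(\mu')\ge I(\mu)-\gamma/T$. Therefore

$$\begin{aligned}\Delta&\overset{(a)}{\le}\mathsf U-d(\mu)+D(\mu W\|R_0)+\Psi(\mu')+\gamma/T\\&\overset{(b)}{\lesssim}\mathsf U-d(\mu)+g(P)+\gamma/T+T_0\gamma^2\\&\overset{(c)}{\le}\mathsf U-\mathsf U(\mathcal G)+\gamma/T+T_0\gamma^2,\end{aligned}\tag{10}$$

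where $(a)$ uses $\mu'$ in (6), $(b)$ uses Proposition 2 and $d(\mu)\le\mathsf U$, and $(c)$ is (9). Taking $T_0=1$ and $T>1/(2\gamma)$ gives $\Delta\lesssim\mathsf U-\mathsf C+\gamma^2$.

Finally, the flow $(1-\sqrt\gamma)\mu^*+\sqrt\gamma\,\mu_0$ has $\mathsf U-I(\mu)\le\gamma^{3/2}$ and $\varphi(Z)\gtrsim\sqrt\gamma$ for all cuts. Hence $\Delta\lesssim\gamma^{3/2}$. ∎

*Proof of Theorem 2.* For the first claim, average over a stationary path with edge law $\mu^*$. This gives $\mathsf U(\mathcal G)\ge\mathsf U-I(Y_0;Y_{-k}^{-1})$. Let $\nu$ be the conditional law of $E_0$ given $Y_{-k}^{-1}$. Since $m(\mu^*)=0$,

$$I(Y_0;Y_{-k}^{-1})\overset{(a)}{\le}\mathbb E\Big\|\sum_e(\nu(e)-\mu^*(e))\xi_e\Big\|^2\overset{(b)}{\le}2\gamma\,I(E_0;Y_{-k}^{-1})\overset{(c)}{\le}2k\gamma\,\mathsf U\le2k\gamma^2,$$

where $(a)$ is $D\le\chi^2$, $(b)$ uses Pinsker's inequality, and $(c)$ uses data processing and the memoryless noise.

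For the second claim, Theorem 1 and (10) give

$$\Gamma\le c'\big(\mathsf U-\mathsf U(\mathcal G)+\gamma/T+T_0\gamma^2\big)$$

for a constant $c'\ge1$. Put $M=8c'$. Let $T$ be the smallest power of two that is at least $4c'\gamma/\Gamma$. Let $T_0$ be the largest power of two that is at most $\min\{T,\Gamma/(4c'\gamma^2)\}$. Then $1\le T_0\le T\le1/\gamma$ and $\mathsf U-\mathsf U(\mathcal G)\ge\Gamma/(2c')$. The node count follows from (8). ∎

## V. Examples

### A. Ising, dicode and run-length constrained channels

The Ising channel followed by a BSC with crossover probability $(1-\sqrt\delta)/2$ is of type (B). Here $a_e=(x+s)/2$, where $x,s\in\{\pm1\}$ are the current and previous inputs. The critical components are the two self-loops, with signals $\pm1$. Neither is balanced, so $\alpha=3/2$. On this binary two-state channel, a Markov graph thus needs $2^{\Omega(\delta^{-1/2})}$ nodes to match a $Q$-graph of size polynomial in $1/\delta$.

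The Gaussian dicode channel has $a_e=(x-s)/2$. Its only critical component is the cycle of length two, and each of its cyclic classes has a nonzero signal. Hence $\alpha=3/2$.

The same argument applies to the $(d,\infty)$ run-length constraint with $d\ge2$, over the BEC, the BSC or the Gaussian channel. Its only critical cycle is $10^d$, so $\alpha=3/2$.

The dicode erasure channel of [1] is of type (E). The positive flow with mass $1/6$ on each loop and $1/3$ on each other edge makes the unerased output uniform. Hence $\mathsf C=\delta\log3+O(\delta^2)$.

### B. Infinitely many exponents

For $N\ge1$, the *counter channel* has states $\mathbb Z_{2^N}$, inputs $x\in\{0,\dots,N\}$ and state update

$$s^+=s+1+2^x.$$

The graph is primitive, since it is strongly connected and has closed walks of lengths $2^N$ and $2^N-1$.

For $i\ge1$, let $\beta_i(s)=1$ if $s\bmod2^i<2^{i-1}$, and $\beta_i(s)=-1$ otherwise. The output of $V$ is a vector of $N$ independent uniform signs, except that for $x\ge1$ its coordinate $x$ equals $\beta_x(s)$.

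**Theorem 4.** *The counter channel with erasure probability $1-\delta$ has capacity*

$$\mathsf C=\delta\log2-\Theta\big(\delta^{\,2-3/(4^N+2)}\big).$$

The first exponents are $3/2$, $11/6$ and $43/22$. The input $x=i-1$ hides the digit revealed by $x=i$. For $i>1$ it does so at the price of revealing the next lower digit, which must be hidden on a slower time scale. The proof is given in Appendix D.

### C. The $(1,\infty)$ run-length constraint

Let the inputs be $\pm1$, with no two consecutive $+1$'s. Dual bounds for the following three channels were studied in [5].

**Theorem 5.** *Under this constraint, the BEC with erasure probability $1-\delta$ has capacity*

$$\mathsf C=\delta\log2-\frac32\Big(\frac{2\log2-1}4\Big)^{2/3}\delta^{5/3}+o(\delta^{5/3}).$$

*The BSC with crossover probability $(1-\sqrt\delta)/2$ and the Gaussian channel with signal-to-noise ratio $\delta$ both have capacity*

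$$\mathsf C=\frac\delta2-\frac32\cdot12^{-2/3}\,\delta^{5/3}+o(\delta^{5/3}).$$

The two coefficients are approximately $0.316$ and $0.286$. They are attained by an alternating input whose phase is redrawn at nearly regular intervals of order $\delta^{-1/3}$. The proof is given in Appendix E.

## VI. Conclusions

For very noisy primitive trellis channels, the gap between the i.i.d. dual bound and the capacity is governed by cuts of the state graph, up to constant factors and a quadratic term. Counting $Q$-graphs certify a constant fraction of any fractional gap, and they can be exponentially smaller than Markov graphs that do the same.

Our general results give the order of the gap but not its coefficient. We do not know the full set of possible exponents. Channels with random state transitions, such as the trapdoor channel, are not covered.

## Appendix A. The Lower Bound: Proof of Proposition 1

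Let $(E_t)$ be the stationary Markov path with edge law $\mu$. Write $\xi_t=\xi_{E_t}$, $m=m(\mu)$ and $\Psi=\Psi(\mu)$. Using the Hilbert–Schmidt norm, put

$$\Phi=\sum_{k\in\mathbb Z}\big\|\mathbb E[(\xi_0-m)\otimes(\xi_k-m)]\big\|^2.$$

**Lemma 1.** $\Phi\lesssim\Psi+\gamma^2$.

The proof combines a level-set argument, as used for Nash inequalities [16], with a resolvent estimate in the style of [17].

*Proof.* Choose an orthonormal basis for the span of the signals, whose dimension is at most $|\mathcal E|$. A spectral density matrix is positive semidefinite, so its norm is at most its trace. By Parseval's identity, it suffices to bound the integral of the squared spectral density of each coordinate of $\xi_t-m$.

Such a coordinate is the sum of its conditional mean $f(S)$ given the initial state of the edge and a martingale difference. The latter has a constant spectral density of at most $\gamma$. It therefore suffices to treat $f$, which satisfies

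$$\mathbb Ef(S)=0,\qquad\big|\mathbb E[f(S)\mathbf 1\{S\in Z_0\}]\big|^4\le\Psi\,w(Z)\varphi(Z).\tag{11}$$

Equip $\mathbb C^{\mathcal S}$ with the inner product of the stationary law, and let $\mathsf P$ be the transition operator. Define

$$\mathcal D_\omega(g)=\tfrac12\mathbb E|g(S)-e^{i\omega}g(S^+)|^2=\operatorname{Re}\langle g,(1-e^{i\omega}\mathsf P)g\rangle.$$

For $\omega\notin2\pi\mathbb Z$, the operator $1-e^{i\omega}\mathsf P$ is invertible by primitivity. The spectral density of the centered process $g(S_t)-\mathbb Eg$ is

$$\mathsf S_g(\omega)=2\operatorname{Re}\langle g,(1-e^{i\omega}\mathsf P)^{-1}g\rangle-\|g\|^2.$$

This is a nonnegative quadratic form in $g$ that vanishes on constants. Its mean over $\omega$ is at most $\|g\|^2$.

Cover the circle by the $p$ arcs $|\omega-\nu|\le\pi/p$, where $\nu$ is a multiple of $2\pi/p$. Fix one arc.

*Step 1: on the arc, $\mathcal D_\nu\le7\mathcal D_\omega$.* The cycle decomposition of $\mu$ gives a stationary path with edge law $\mu$ that returns to its initial state after $p$ steps. The triangle inequality along this path yields

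$$|1-e^{ip\omega}|\,\|g\|\le p\sqrt{2\mathcal D_\omega(g)}.$$

Since $|1-e^{ip\omega}|\ge2p|\omega-\nu|/\pi$ on the arc,

$$\mathcal D_\nu(g)\le2\mathcal D_\omega(g)+|\omega-\nu|^2\|g\|^2\le(2+\pi^2/2)\,\mathcal D_\omega(g).$$

*Step 2: $|\langle g,f\rangle|^4\lesssim\Psi\|g\|^2\mathcal D_\nu(g)$ for all $g$.* Define $G(s,j)=e^{i\nu j}g(s)$ on the lifted graph. With $j$ uniform, $G$ has mean square $\|g\|^2$. Its increment along an edge has mean square $2\mathcal D_\nu(g)$.

Let $H$ be the positive or negative part of $\operatorname{Re}G$ or $\operatorname{Im}G$. Passing from $G$ to $H$ increases neither quantity. Write $H=\sum_kc_k\mathbf 1_{Z^k}$, with $c_k>0$ and at most $p|\mathcal S|$ nested level sets. The function $H$ is at least $c_k$ on $Z^k$ and drops by at least $c_k$ on leaving it. Hence

$$c_k^2\,w(Z^k)\le\|g\|^2,\qquad c_k^2\,\varphi(Z^k)\le2\mathcal D_\nu(g).$$

Now apply (11) to each term of $\mathbb E[f(S)H(S,0)]$. A level set equal to the whole lifted graph contributes zero. Since $G(s,0)=g(s)$, summing over the four parts proves the step.

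*Step 3: summation.* Let $g_k$ be an orthonormal eigenbasis of the form $\mathcal D_\nu$, with eigenvalues $\lambda_k$, and write $f=\sum_kf_kg_k$. By Step 2, $|f_k|^4\lesssim\Psi\lambda_k$. In particular, only terms with $\lambda_k>0$ occur.

For such a term, put $\chi=(1-e^{i\omega}\mathsf P)^{-1}g_k$. Step 1 gives

$$\operatorname{Re}\langle g_k,\chi\rangle=\mathcal D_\omega(\chi)\ge\tfrac17\lambda_k|\langle g_k,\chi\rangle|^2.$$

Thus $\mathsf S_{g_k}\le14/\lambda_k$ on the arc. Its mean over the circle is at most 1, so $\int_{\rm arc}\mathsf S_{g_k}^2\lesssim1/\lambda_k$. Finally, $\mathsf S_f\le|\mathcal S|\sum_k|f_k|^2\mathsf S_{g_k}$, and therefore

$$\int_{\rm arc}\mathsf S_f^2\lesssim\sum_{k:\lambda_k>0}|f_k|^4/\lambda_k\lesssim\Psi.\qquad∎$$

*Proof of Proposition 1.* Let $n=\lfloor1/\gamma\rfloor$. Send independent copies of $E^n$, joined by paths of length $\ell$ whose outputs are discarded. Since $I(E^n;Y^n)\le n\gamma$,

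$$\mathsf C\ge\frac{I(E^n;Y^n)}{n+\ell}\ge d(\mu)-\frac1nD(P_{Y^n}\|R_0^n)-2\ell\gamma^2.$$

Let $(\xi_t')$ be an independent copy of $(\xi_t)$, and put $A=\sum_{t=1}^n\langle\xi_t,\xi_t'\rangle$. Then $|A|\le1$, and

$$D(P_{Y^n}\|R_0^n)\overset{(a)}{\le}\log\mathbb E\prod_t\big(1+\langle\xi_t,\xi_t'\rangle\big)\overset{(b)}{\le}\log\mathbb Ee^A\le\mathbb EA+\mathbb EA^2,$$

where $(a)$ is $D\le\log(1+\chi^2)$ with the second-moment formula for mixtures [18], and $(b)$ holds because the factors are nonnegative. We have $\mathbb EA=n\|m\|^2$ and

$$\mathbb EA^2=\sum_{s,t}\|\mathbb E[\xi_s\otimes\xi_t]\|^2\le2n\Phi+2n^2\|m\|^4\le2n\Phi+2n\|m\|^2.$$

Lemma 1 completes the proof. ∎

## Appendix B. The Upper Bound: Proof of Proposition 2

Letting the pmf at every node tend to $\mu W$ shows that $g(P)\ge D(\mu W\|R_0)$. It remains to bound $\Psi(\mu')$. Put $B=g(P)+T_0\gamma^2$ and

$$v_j=\frac1n\sum_{j\text{-cells }A}\mathbb E\Big\|\sum_{t\in A}\xi_t\Big\|^2\le2^j\gamma.$$

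*Step 1: $v_j^2\lesssim2^jB$ whenever $2^j\le T$.* For $2^j<T_0$ this follows from $v_j\le2^j\gamma$.

For $2^j\ge T_0$ we use an urn-type predictor. Suppose that $k$ outputs of the current $j$-cell have been seen, with histogram $H$. For $0\le\eta\le2^{-j-1}$, set

$$R(y|q)=R_0(y)\big(1+\eta\zeta(y)\big),\qquad\zeta(y)=\frac{H(y)}{R_0(y)}-k.$$

This is a pmf, and $\eta\zeta\ge-1/2$.

Condition on the path. The outputs are then independent, and $\mathbb E\zeta$ is the sum of the $k$ earlier signals in the cell. Moreover,

$$\mathbb E\|\zeta\|^2\le k^2\gamma+kK|\mathcal Y|\le2^j(1+K|\mathcal Y|).$$

Put $K'=K(1+K|\mathcal Y|)$. From $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and from $W_e\le KR_0$, we get

$$\mathbb E\log\big(1+\eta\zeta(Y_t)\big)\ge\eta\langle\xi_t,\mathbb E\zeta\rangle-K'\eta^22^j.$$

Over a cell $A$, the inner products sum to at least $\frac12\big(\|\sum_{t\in A}\xi_t\|^2-2^j\gamma\big)$. Averaging over cells and paths gives

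$$g(P)\ge\tfrac12\eta(v_j-\gamma)-K'\eta^22^j.$$

The choice $\eta=(v_j-\gamma)_+/(4K'2^j)$ is admissible, since it is at most $\gamma/4$. It yields $(v_j-\gamma)_+^2\le16K'2^jg(P)$, which proves the step.

*Step 2: from cells to cuts.* We use a dyadic decomposition of Rademacher–Menshov type; see [19]. Fix a cut $Z$, with weight $w$ and exit rate $\varphi$ under $\mu$. Put $b^\circ=\mathbb E_\mu[\xi_E\mathbf 1\{S\in Z_0\}]$. We claim that

$$\|b^\circ\|^4\lesssim B\,w\,(\varphi+1/T).\tag{12}$$

We may assume $w>0$. Call a time *marked* if its edge starts in $Z_0$. Then $nb^\circ$ is the expected sum of the signals at marked times. The expected number of marked times is at most $npw$.

A *change* is a pair $(t,t+p)$ in the frame with exactly one marked member. At a change, the lifted path started in phase 0 at time $t$ enters or leaves $Z$ within $p$ steps. The time and phase of that crossing determine $t$. Hence the expected number of changes is at most $2np\varphi$.

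Let $\tau=\min\{T,w/\varphi\}\ge1$, and choose $L$ with $2^L\le\tau<2^{L+1}$. Partition the marked times into fully marked cells that are maximal among those of level at most $L$. A chosen cell of level $j<L$ has a parent cell that contains a change, and distinct chosen cells of that level have distinct parents. So the expected number of chosen cells is at most $2np\varphi$ at each level $j<L$. At level $L$ it is at most $npw2^{-L}$. Both bounds are $O(nw/\tau)$.

The Cauchy–Schwarz inequality at each level, followed by Step 1, gives

$$\|b^\circ\|\lesssim\sqrt{w/\tau}\,\sum_{j\le L}\sqrt{v_j}\lesssim\sqrt{w/\tau}\,(B\tau)^{1/4}.$$

Since $w/\tau\le\varphi+1/T$, this proves (12).

*Step 3: passing to $\mu'$.* Primes denote quantities under $\mu'$. We have

$$w'\gtrsim w+\frac1T,\qquad\varphi'\gtrsim\varphi+\frac1T,\qquad\|b'\|\lesssim\|b^\circ\|+\frac{\sqrt\gamma}T+w'\|m(\mu)\|.$$

By (12),

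$$\frac{\|b'\|^4}{w'\varphi'}\lesssim B+\frac{\gamma^2}{T^2}+T\|m(\mu)\|^4\lesssim B.$$

The last step uses $T\|m(\mu)\|^2\le1$ and $\|m(\mu)\|^2\lesssim g(P)$, which follows from (5). ∎

## Appendix C. The Exponents: Proof of Theorem 3

Write $\sigma(\mu)$ and $u(\mu)$ for the means of $\sigma_e$ and $u_e$. Thus $\sigma(\mu)=c-\sum_e\mu(e)\rho_e$. Let $\Psi_u$ be defined by (6) with $u_e$ in place of $\xi_e$, and put

$$F(\delta)=\delta^2+\inf_{\mu\text{ positive}}\big\{\delta\,\sigma(\mu)+\delta\|u(\mu)\|^2+\delta^2\Psi_u(\mu)\big\}.\tag{13}$$

### A. Reduction to $F$

We show that

$$|c\delta-\mathsf C|+\delta^2\asymp F(\delta),\qquad\mathsf C\le c\delta+O(\delta^2).\tag{14}$$

For (E) and (B), condition (4) holds with bounded $K$ and $\gamma\asymp\delta$, and $\Psi\asymp\delta^2\Psi_u$. For (E),

$$I(\mu)=\delta\big(c-\sigma(\mu)-D(\mu V\|R_V)\big),\qquad D(\mu V\|R_V)\asymp\|u(\mu)\|^2.$$

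For (B), expanding the binary entropy gives

$$I(\mu)=\delta\big(c-\sigma(\mu)-u(\mu)^2/2\big)+O(\delta^2).$$

In both cases, (14) follows from Theorem 1.

For (G), we need two observations. First, replacing $\mu$ by $(1-\delta)\mu+\delta\mu_0$ changes $\sigma(\mu)$, $u(\mu)$ and each bias in $\Psi_u$ by $O(\delta)$. The new weights and exit rates are at least half the old ones, and are $\gtrsim\delta$. So restricting (13) to flows with $\mu\ge\delta\mu_0$ changes $F$ by at most a constant factor.

Second, changing every signal $\xi_e$ by $O(\delta)$ in norm changes $b(Z)$ by $O(\delta w(Z))$. For flows with $\mu\gtrsim\delta\mu_0$, this changes $\Psi^{1/4}$ by $O(\delta^{3/4})$.

Now take $R_0=\mathcal N(\sqrt\delta\,\bar a,1)$ and put $z=y-\sqrt\delta\,\bar a$. Then $d(\mu)=\delta(c-\sigma(\mu))$, and $\xi_e=\sqrt\delta\,u_ez+O(\delta)$ in $L^2(R_0)$. Proposition 1 and the two observations give $c\delta-\mathsf C\lesssim F(\delta)$.

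For the converse, quantize to $\hat y=\operatorname{sign}z$, which is uniform under $R_0$. The quantized channel has signals $\sqrt{2\delta/\pi}\,u_e\hat y+O(\delta^{3/2})$. Take its counting graph with $T_0=1$ and $T\asymp1/\delta$. Any test distribution $R$ on this graph gives a test density $R_0^n(y^n)\,2^nR(\hat y^n)$ for a frame of the Gaussian channel. As in (9), some closed $P$ therefore satisfies

$$c\delta-\mathsf C\ge\delta\,\sigma(\mu_P)+g(P)\ge0,$$

where $g$ refers to the quantized channel. Proposition 2 and the second observation give

$$g(P)+\delta^2\gtrsim\delta\,u(\mu')^2+\delta^2\Psi_u(\mu').$$

Since $\sigma(\mu')\le\sigma(\mu_P)+O(\delta)$, this proves (14).

### B. Rationality

The function $F$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0^+$ to a constant times a rational power [20]. Call this power $\alpha$.

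A flow attaining the maximum that defines $c$ has $\sigma(\mu)=0$ and $u(\mu)=0$. Mixing it with a fraction $\sqrt\delta$ of $\mu_0$ shows that $\delta^2\le F(\delta)\lesssim\delta^{3/2}$. If that flow is itself positive, then $F(\delta)\asymp\delta^2$.

### C. The balance criterion

Suppose that $\alpha>3/2$. Then there are positive flows $\mu_\delta$ with

$$\sigma(\mu_\delta)=o(\sqrt\delta),\qquad u(\mu_\delta)\to0,\qquad\Psi_u(\mu_\delta)=o(1/\sqrt\delta).$$

Every simple cycle containing an edge outside the critical components has positive slack. By the cycle decomposition, such edges have total mass $o(\sqrt\delta)$.

Let $A$ be a cyclic class of a critical component. Let $Z_j$ be the class reached from $A$ after $j$ steps. This is well defined for $j\in\mathbb Z_p$, since the period divides $p$. If $Z$ is the whole lifted graph, then $\mathbb E[u_E\mathbf 1\{S\in A\}]=u(\mu_\delta)\to0$. Otherwise $Z$ is a cut with $\varphi(Z)=o(\sqrt\delta)$. Then $b(Z)\to0$, and the same expectation again tends to zero.

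A limit point of $\mu_\delta$ is therefore supported on the critical components and has zero signal on every cyclic class. Any component that it charges is balanced.

Conversely, suppose that a component is balanced by a flow $\mu_1$. Let $\mu_2$ be a flow whose support is exactly the edge set of that component. Put $\epsilon=\delta^{1/3}$ and

$$\mu=(1-\epsilon-\epsilon^2)\mu_1+\epsilon\mu_2+\epsilon^2\mu_0.$$

Then $\sigma(\mu)+\|u(\mu)\|^2\lesssim\epsilon^2$. Consider a cut $Z$, and recall that $\|b(Z)\|\lesssim w(Z)$.

- If a lifted edge of the component enters or leaves $Z$, then $\varphi(Z)\gtrsim\epsilon$. The ratio in $\Psi_u$ is $O(1/\epsilon)$.
- Otherwise, $Z_0$ meets the component in a union of cyclic classes. Indeed, two states of one class are joined inside the component by a path whose length is a multiple of $p$. Balance gives $\|b(Z)\|\lesssim\epsilon$. Since $\varphi(Z)\gtrsim\epsilon^2$, the ratio is $O(\|b\|^3/\varphi)=O(\epsilon)$.

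Hence $F(\delta)\lesssim\delta\epsilon^2+\delta^2/\epsilon\asymp\delta^{5/3}$. ∎

## Appendix D. Counter Channels: Proof of Theorem 4

For a flow $\mu$, let $r_i$ be the probability of input $i$. Then

$$I_V(\mu)=(1-r_0)\log2-D(\mu V\|\text{uniform}).$$

Hence $c=\log2$, $R_V$ is uniform and $\sigma(\mu)=r_0\log2$. The normalized signal is $\beta_x(s)y_x$ for $x\ge1$, and zero for $x=0$. The functions $y_1,\dots,y_N$ are orthonormal.

*Lower bound on $F$.* Fix a positive flow. Put $t=1+r_0/\delta+\Psi_u(\mu)$ and $\bar r_i=r_0+\dots+r_i$.

For $i\ge1$, consider the cut $Z_j=\{s:\beta_i(s-j)=1\}$. It is well defined because $2^N$ divides $p$. Only inputs $x<i$ cross it, so $\varphi(Z)\le\bar r_{i-1}$.

Let $\theta=\Pr[\beta_i(S)=1]$ and $r_i^\pm=\Pr[X=i,\ \beta_i(S)=\pm1]$. Coordinate $i$ of $b(Z)$ equals

$$r_i^+(1-\theta)+r_i^-\theta.$$

Along a stationary path with edge law $\mu$, the sign $\beta_i$ is reversed after $2^{i-1}$ steps unless an input $x<i$ occurs. Hence $|2\theta-1|\le2^{i-1}\bar r_{i-1}$. So either $\bar r_{i-1}\ge2^{-i}$ or $\|b(Z)\|\ge r_i/4$.

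In both cases $r_i^4\lesssim t\,\bar r_{i-1}$, and therefore $\bar r_i^{\,4}\lesssim t\,\bar r_{i-1}$. Since $\bar r_N=1$ and $\bar r_0\le\delta t$, iteration gives

$$1\lesssim t^{(4^N-1)/3}\,\bar r_0\le\delta\,t^{(4^N+2)/3}.$$

Thus $F(\delta)\gtrsim\delta^{2-3/(4^N+2)}$.

*Upper bound on $F$.* Now put $t=\delta^{-3/(4^N+2)}$. Let $S$ be uniform, and let $X$ be independent of $S$ with $r_i$ proportional to $t^{-(4^{N-i}-1)/3}$. This is a positive flow with

$$u(\mu)=0,\qquad r_N\asymp1,\qquad r_0\asymp\delta t,\qquad r_i^4\asymp t\,r_{i-1}.$$

Every cut has $w(Z)\gtrsim1$. Coordinate $i$ of $b(Z)$ is $O(r_i)$, and it vanishes if $Z_0+2^{i-1}=Z_0$.

If that coordinate does not vanish, then $Z_1$ cannot equal both $Z_0+1$ and $Z_0+1+2^{i-1}$. Some edge with input $N$ or $i-1$ then enters or leaves $Z$, so $\varphi(Z)\gtrsim r_{i-1}$. Therefore $\Psi_u(\mu)\lesssim t$ and $F(\delta)\lesssim\delta^2t$. The theorem follows from (14). ∎

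## Appendix E. The $(1,\infty)$ Constraint: Proof of Theorem 5

For the BEC, put $f(z)=\log2-H_2((1+z)/2)$ and $\Lambda(X,X')=I(X;X')$, where $H_2$ is the binary entropy in nats. For the other two channels, put $f(z)=z^2/2$ and $\Lambda(X,X')=\operatorname{Cov}(X,X')^2/2$.

In all cases $f$ is even and increasing on $[0,1]$, with $f(z)\ge z^2/2$ and $f(z)\sim z^2/2$ as $z\to0$. Uniformly over binary inputs,

$$I(X;Y)=\delta\big(f(1)-f(\mathbb EX)\big)+O(\delta^2).\tag{15}$$

The function $\Lambda$ is $\frac12$-Hölder in the joint law. It equals $f(\mathbb EXX')$ when both means vanish.

Put $J=\int_0^1f$. This is $\log2-\frac12$ for the BEC and $\frac16$ otherwise. We must show that the loss $\delta f(1)-\mathsf C$ equals, up to $o(\delta^{5/3})$,

$$\min_{r>0}\Big\{\frac{\delta r^2}2+\frac{\delta^2J}{2r}\Big\}=\frac32\Big(\frac J2\Big)^{2/3}\delta^{5/3}.\tag{16}$$

**Lemma 2.** *If $k\ge1$ and $k\delta$ is below a small absolute constant, then for every law of $X_{-k}^0$,*

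$$I(Y_0;Y_{-k}^{-1})=\delta^2\sum_{j=1}^k\Lambda(X_{-j},X_0)+O(k^3\delta^3).$$

*Proof.* By subtracting the cases $n=k+1$ and $n=k$, it suffices to show that

$$D\Big(P_{Y^n}\Big\|\prod_tP_{Y_t}\Big)=\delta^2\sum_{s<t}\Lambda(X_s,X_t)+O(n^3\delta^3).\tag{17}$$

For the BEC, the left side is the mean of $\sum_{t\in A}H(X_t)-H(X_A)$ over the unerased set $A$. If $|A|\le2$, this quantity equals the sum of $\Lambda$ over the pairs in $A$. Otherwise the two differ by $O\big(\binom{|A|}3\big)$. Taking expectations gives (17).

For the other channels, the likelihood ratio in (17) is

$$1+G=\mathbb E_X\prod_t\big(1+(X_t-\mathbb EX_t)\,g_t(y_t)\big),\qquad g_t=\frac{\tau}{1+\tau\,\mathbb EX_t}.$$

Here $\tau(y)=\sqrt\delta\,y$ for the BSC and $\tau(y)=\tanh(\sqrt\delta\,y)$ for Gaussian noise. Under the product law, the $g_t$ are independent and centered. They satisfy $\mathbb Eg_t^2=\delta+O(\delta^2)$ and $\mathbb Eg_t^4=O(\delta^2)$.

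The multilinear polynomial $G$ has no terms of degree below two. Its part of degree $j$ has squared $L^2$ norm at most $(8n\delta)^j$. By orthogonality, $\mathbb EG^2/2$ equals the right side of (17).

For independent centered variables whose $L^4$ and $L^2$ norms are comparable, a multilinear polynomial of degree $j$ has $L^4$ norm at most $O(1)^j$ times its $L^2$ norm [21, Sec. 3]. Hence $\|G\|_4=O(n\delta)$. Now (17) follows from

$$\big|(1+z)\log(1+z)-z-z^2/2\big|\le|z|^3,\qquad z\ge-1.\qquad∎$$

From now on, $k=\lceil\delta^{-1/3}\log^3(1/\delta)\rceil$. The error in Lemma 2 is then $o(\delta^{5/3})$.

*Converse.* Averaging over time and using the concavity of conditional entropy gives

$$\mathsf C\le\max\big\{I(X_0;Y_0)-I(Y_0;Y_{-k}^{-1})\big\},$$

where the maximum is over stationary constrained inputs. Let $r=\Pr[X_{-1}=X_0]$. The constraint gives $\mathbb EX_0=-r$. The input alternates except at repeated symbols, so

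$$|\mathbb EX_{-j}X_0|\ge(1-2rj)_+.$$

If $r\ge\delta^{1/3}$, the loss in (15) is already at least $\delta^{5/3}/2-O(\delta^2)$, which exceeds (16) for small $\delta$. Otherwise, put $r'=\max\{r,1/(2k)\}$. By Hölder continuity and comparison with an integral,

$$\sum_{j=1}^k\Lambda(X_{-j},X_0)\ge\sum_{j=1}^kf\big((1-2r'j)_+\big)-O(k\delta^{1/6})\ge\frac J{2r'}-o(\delta^{-1/3}).$$

Also $\delta f(r)\ge\delta r'^2/2-o(\delta^{5/3})$. By (15) and Lemma 2, the loss is at least (16), up to $o(\delta^{5/3})$.

*Achievability.* Let $T=\lceil\frac12(\delta J/2)^{-1/3}\rceil$ and $q=\delta^{1/3}/\log(1/\delta)$. Define a Markov chain $(A_t,N_t)$ on $\{\pm1\}\times\mathbb Z_T$ as follows.

- With probability $q$ it *restarts*, and both coordinates are redrawn uniformly.
- Otherwise $N_t=N_{t-1}+1$. If $N_t=0$, then $A_t$ is redrawn uniformly, and if not, $A_t=-A_{t-1}$.

Run the chain in its stationary law, which is uniform. Then

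$$|\mathbb EA_{-j}A_0|\le(1-j/T)_+,\qquad r\triangleq\Pr[A_{-1}=A_0]=\frac{1+o(1)}{2T}.$$

Let $X_t=1$ if $(A_{t-1},A_t)=(-1,1)$, and $X_t=-1$ otherwise. This input obeys the constraint, with $\mathbb EX_t=-r$ and $\Pr[X_t\ne A_t]=r/2$. By Hölder continuity,

$$\sum_{j=1}^k\Lambda(X_{-j},X_0)\le JT+o(\delta^{-1/3}).\tag{18}$$

Let $\Sigma=(A_{-k-1},N_{-k-1})$. Conditioning on $\Sigma$ bounds the output entropy rate from below [22], so

$$\mathsf C\ge I(X_0;Y_0|\Sigma)-I(Y_0;Y_{-k}^{-1}|\Sigma).$$

Let $\epsilon=(1-q)^{k/2-1}$, which is smaller than every power of $\delta$. Condition on any value of $\Sigma$.

For $0\le j\le k/2$, a restart occurs between times $-k$ and $-j-1$ with probability at least $1-\epsilon$. The law of $(X_{-j},X_0)$ is then within $\epsilon$ of its stationary law in total variation. For $j>k/2$, a restart occurs between times $-j+1$ and $-1$ with probability at least $1-\epsilon$. That law is then within $\epsilon$ of a product law.

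Hence (18) also holds conditionally on $\Sigma$, and $\mathbb E[X_0|\Sigma]=-r+O(\epsilon)$. Applying (15) and Lemma 2 conditionally gives

$$\delta f(1)-\mathsf C\le\frac\delta{8T^2}+\delta^2JT+o(\delta^{5/3}).$$

For our choice of $T$, the right side equals (16) up to $o(\delta^{5/3})$. ∎

## References

[1] B. Huleihel, O. Sabag, H. H. Permuter, N. Kashyap and S. Shamai (Shitz), "Computable upper bounds on the capacity of finite-state channels," *IEEE Trans. Inf. Theory*, 2021; arXiv:1911.02113.

[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] F. Topsøe, "An information theoretical identity and a problem involving capacity," *Studia Sci. Math. Hungar.*, 1967.

[4] P. O. Vontobel and D. M. Arnold, "An upper bound on the capacity of channels with memory and constraint input," *Proc. IEEE Inf. Theory Workshop*, 2001.

[5] A. Thangaraj, "Dual capacity upper bounds for noisy runlength constrained channels," *IEEE Trans. Inf. Theory*, 2017; arXiv:1609.00189.

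[6] O. Sabag, H. H. Permuter and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," *IEEE Trans. Inf. Theory*, 2017.

[7] B. Huleihel, O. Sabag, H. H. Permuter and V. Kostina, "Capacity of finite-state channels with delayed feedback," arXiv:2303.18008.

[8] G. Han and B. Marcus, "Asymptotics of input-constrained binary symmetric channel capacity," *Ann. Appl. Probab.*, 2009; arXiv:0803.3360.

[9] Y. Li and G. Han, "Asymptotics of input-constrained erasure channel capacity," arXiv:1605.02175.

[10] "Small-erasure expansions of dual bounds for the $(1,\infty)$-constrained BEC," arXiv:2612.50966.

[11] J. B. Soriaga, H. D. Pfister and P. H. Siegel, "On the low-rate Shannon limit for binary intersymbol interference channels," *IEEE Trans. Commun.*, vol. 51, no. 12, 2003.

[12] H. D. Pfister, "The capacity of finite-state channels in the high-noise regime," arXiv:1001.1214.

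[13] J. Chen and Y. Sakai, "The asymptotic capacity of the grabbag channel with and without feedback," arXiv:2611.24700.

[14] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[15] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[16] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *J. Theoret. Probab.*, 1996.

[17] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, 1986.

[18] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[19] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrsch. Verw. Gebiete*, 1976.

[20] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

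[21] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, 2010.

[22] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, 1962.
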